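\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rew}{\Rightarrow}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\Ax}{\mathit{Ax}}

\title{Lower Bounds for the Ground Entailment Problem of Saturated Sets of Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Chevalier and Kourjieh gave a saturation procedure whose output is a local set of clauses, and thus has a decidable ground entailment problem. They left the complexity of this problem open. We determine it for atom orderings compatible with a simplification ordering on terms. With binary predicates there is no bound: for one fixed weighted path ordering, total on ground terms, every decidable language reduces to ground entailment in a saturated Horn set, under a compatible atom ordering that depends on the language. With unary predicates, local sets capture exactly the languages decidable in time bounded by a Hardy function below the small Veblen ordinal. The lower bound is attained by saturated sets but allows the simplification ordering to be partial; with total ones we reach every level below $\varepsilon_0$. We also prove that a finite set of axioms can be added to every saturated set without loss of decidability only if it is equivalent to a set of ground clauses. This excludes reflexivity and transitivity.
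\end{abstract}

\section{Introduction}

The ground entailment problem of a set $S$ of clauses asks whether a given ground clause follows from $S$. McAllester~\cite{McA} showed how to decide it for sets whose proofs can be confined to the subterms of the query. Basin and Ganzinger~\cite{BG} obtained such locality properties from saturation by ordered resolution. They derived complexity bounds from orderings in which each term has finitely many predecessors. Chevalier and Kourjieh~\cite{CK} dropped this finiteness hypothesis. Their procedure builds a finite rewriting system on atoms, and the atoms that this system reaches from the query suffice for a proof. They prove decidability only, and suggest that bounds could come from the study of derivation lengths in term rewriting. They also expect that their technique will allow reflexivity or transitivity to be added to a saturated theory.

We show how far these two suggestions can be taken. For the first, assume that the atom ordering is compatible with a simplification ordering on terms. The answer then depends on the arity of the predicates.
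\begin{itemize}
\item With binary predicates, decidability is all that can be said. A single simplification ordering, total on ground terms, allows every decidable language to be encoded by a suitable choice of clauses and of atom ordering (Theorem~\ref{th:binary}).
\item With unary predicates, Kruskal's theorem bounds the running time for local sets by a Hardy function below the small Veblen ordinal. This bound is exact when partial simplification orderings are allowed (Theorem~\ref{th:unary}). With total ones we reach every language that has a decision procedure provably terminating in Peano arithmetic (Theorem~\ref{th:total}); in this case we have no matching upper bound.
\end{itemize}
These lower bounds hold for Horn clauses with two literals between which no ordered inference is possible, so they do not depend on the notion of redundancy. For the second suggestion, we prove that any finite set of axioms that is not equivalent to ground clauses makes some saturated set undecidable (Theorem~\ref{th:axioms}).

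There are two obstacles to the lower bounds. Atoms are rewritten at the root only, whereas the known systems with very long derivations work deep inside terms. Moreover, every instance of a rule must be decreasing, including the instances in which a variable holds an arbitrarily large term unrelated to the intended computation. We use machines that read the whole of their data again and again. Such a machine soon stops on an ill-formed input, and a simple weight can record this fact.

\paragraph{Outline of this paper.}
Section~\ref{sec:setting} fixes the notation and Section~\ref{sec:known} states the two results on Kruskal's theorem that we use. Binary predicates are treated in Section~\ref{sec:binary}, unary predicates in Section~\ref{sec:unary}, and additional axioms in Section~\ref{sec:axioms}. Section~\ref{sec:comp} discusses related results.

\section{Formal setting}\label{sec:setting}

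\subsection{Basic notions}

\paragraph{Syntax.}
Terms, atoms and clauses $\Gamma\to\Delta$ are as in~\cite{CK}; there is no equality. A signature has infinitely many constants and finitely many other symbols, and predicates have arity at least one. The size of an expression $t$ is denoted $|t|$. A set $S$ \emph{encodes} a language $\Lang$ if there is a linear-time map from words $w$ to ground clauses $C_w$ such that $w\in\Lang$ iff $S\models C_w$. When $S$ is satisfiable it suffices to define $C_w$ for long words, since the others can be sent to a tautology or to the empty clause.

\paragraph{Orderings.}
An ordering is \emph{stable} (\emph{monotone} in~\cite{CK}) if it is preserved by substitutions. An atom ordering $\succ_a$ is \emph{admissible} if it is well-founded and stable, and $A\prec_a B$ implies $\Var(A)\subseteq\Var(B)$. These are the hypotheses of~\cite{CK}. As in~\cite{BG,CK}, it is \emph{compatible} with a term ordering $\succ_t$ if $A\prec_a B$ whenever each argument of $A$ is smaller than some argument of $B$. A \emph{simplification ordering} is a well-founded and stable term ordering that is closed under contexts and makes each term greater than its proper subterms.

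We define our orderings on ground expressions and \emph{lift} them: $s\succ t$ iff $s\sigma\succ t\sigma$ for every grounding $\sigma$. Lifted orderings are stable, and they inherit well-foundedness, closure under contexts, the subterm property and compatibility. The next lemma is a variant of~\cite[Proposition~5]{CK}. It applies to all the signatures we construct.

\begin{lemma}\label{lem:adm}
If there is a function symbol of arity at least two, every well-founded stable atom ordering compatible with a simplification ordering is admissible.
\end{lemma}
\begin{proof}
Assume $A\prec_a B$ and $x\in\Var(A)\setminus\Var(B)$. Let $\sigma$ map $x$ to a term that has all the arguments of $B$ as proper subterms. Stability gives $A\sigma\prec_a B$ and compatibility gives $B\prec_a A\sigma$, a contradiction.\qed
\end{proof}

\paragraph{Rewriting.}
Rules are written $l\rew r$ and satisfy $\Var(r)\subseteq\Var(l)$. A \emph{root step} rewrites $l\sigma$ to $r\sigma$, and an \emph{inner step} does so under a non-empty context. The \emph{projections} are the rules $f(x_1,\ldots,x_n)\rew x_i$. A term $s$ \emph{embeds} in $t$ if $t$ rewrites to $s$ by zero or more projections. A sequence of terms is \emph{bad} if no term embeds in a later one. A finite system is \emph{simply terminating} if it terminates together with the projections of its signature.

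\subsection{Locality}

Let $\succ_a$ be admissible and let $\R$ be a finite set of rules $A\rew B$ on atoms with $A\succ_a B$. For a ground clause $C$, let $C{\downarrow_\R}$ be the set of atoms reachable from those of $C$ by root steps. A set $S$ is \emph{$\R$-local} if every ground clause $C$ entailed by $S$ follows from the ground instances of $S$ whose atoms are all in $C{\downarrow_\R}$. It is \emph{local} for $\succ_a$ if it is $\R$-local for some such $\R$. Locality is the property that the saturation of~\cite{CK} establishes, and from which decidability is deduced (see the remark in Section~\ref{sec:axioms} about factoring).

\begin{definition}(Chain sets.)
The \emph{chain set} of $\R$ is the set $S_\R$ of the clauses $A\to B$ such that $A\rew B$ is in $\R$.
\end{definition}

\begin{lemma}\label{lem:chain}
No inference by a priori ordered resolution or factoring has its premises in $S_\R$, so $S_\R$ is saturated. It is $\R$-local, and for ground atoms we have $S_\R\models A\to B$ iff $A\rew_\R^* B$.
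\end{lemma}
\begin{proof}
Both inference rules need a maximal atom in a succedent, and there is none. Let $\Gamma\to\Delta$ be ground. If an atom of $\Delta$ is reachable from $\Gamma$, the steps of the derivation are instances of $S_\R$ that form a local proof. Otherwise the atoms reachable from $\Gamma$ form a model of $S_\R$ in which the clause is false.\qed
\end{proof}

\subsection{Weighted path orderings}

Interpret each symbol by a function on a fixed ordinal that is non-decreasing in each argument and at least as large as each argument. Write $[t]$ for the value of a ground term $t$, and fix a well-ordering of the symbols, the \emph{precedence}. Label each position of a ground term with the pair $([t],g)$, where $t$ is the subterm at this position and $g$ is its root symbol. Order the labels lexicographically, and put $s\succ_t t$ if the labelled $s$ is greater than the labelled $t$ in the lexicographic path ordering (LPO). This is the weighted path ordering of Yamada, Kusakari and Sakabe~\cite{YKS} on ground terms, presented as a semantic path ordering (compare~\cite{SH}).

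\begin{lemma}\label{lem:wpo}
The ordering $\succ_t$ is total on ground terms and lifts to a simplification ordering. For ground terms $s=g(s_1,\ldots,s_n)$ and $t=g'(t_1,\ldots,t_m)$, we have $s\succ_t t$ in both of the following cases:
\begin{enumerate}
\item[(a)] $[s]>[t]$;
\item[(b)] $[s]\ge[t]$, each $t_j$ is built from proper subterms of $s$ and symbols below $g$, and either $g'$ is below $g$, or $g'=g$ and $t_1$ is a proper subterm of $s_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Totality, well-foundedness and the subterm property are inherited from the LPO. No subterm of $t$ has a value above $[t]$. So in case (a) the root label of $s$ exceeds every label of $t$. In case (b) it exceeds the labels of the symbols used to build the $t_j$. Hence $s\succ_t t_j$ for all $j$, and the precedence case or the lexicographic case of the LPO applies.

By (a) and totality, $s\succ_t t$ implies $[s]\ge[t]$, and thus $[f(\ldots,s,\ldots)]\ge[f(\ldots,t,\ldots)]$. If this inequality is strict we use (a). Otherwise the two root labels are equal and we use the closure of the LPO under contexts.\qed
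\end{proof}

\subsection{Clocked machines}\label{sec:clock}

Let $\M$ be a deterministic one-tape Turing machine with initial state $q_0$. We view tape letters as unary symbols and states as constants, and identify a word $w$ with the term $w(\e)$. In a term $M(z,q,x,y)$, the argument $z$ is a clock, $x$ is the tape to the left of the head, and $y$ is the rest of the tape. A move to the right becomes a rule
\[M(\s(z),q,x,d(y))\rew M(z,q',d'(x),y).\]
Moves to the left are written similarly, and there are variants in which $\e$ is read as a blank. For the accepting state $q$ we add $M(z,q,x,y)\rew\acc$. We call these the \emph{clocked rules} of $\M$. The term $M(\s^N(\e),q_0,\e,w)$ reaches $\acc$ by root steps iff $\M$ accepts $w$ within $N$ steps.

\section{Known bounds for simplification orderings}\label{sec:known}

The Hardy functions are defined by $H_0(n)=n$, $H_{\alpha+1}(n)=H_\alpha(n+1)$ and $H_\lambda(n)=H_{\lambda[n]}(n)$, using the standard fundamental sequences. Let $\Lambda$ be the small Veblen ordinal. For $\delta\in\{\varepsilon_0,\Lambda\}$, a function is \emph{$\delta$-bounded} if it is eventually dominated by some $H_\alpha$ with $\alpha<\delta$. Both classes contain the primitive recursive functions and are closed under composition. The running time of a machine whose termination is provable in Peano arithmetic is $\varepsilon_0$-bounded~\cite{BW}.

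\subsection{Weiermann's result}
Fix a finite signature and a primitive recursive function $p$. By~\cite{Wei94}, the greatest length of a bad sequence $t_0,t_1,\ldots$ of ground terms with $|t_i|\le p(n+i)$ is a $\Lambda$-bounded function of $n$.

\subsection{Lepper's result}
For a terminating finite system $W$, let $\mathit{dl}_W(n)$ be the greatest length of a derivation, with steps at arbitrary positions, from a ground term of depth at most $n$. By~\cite{Lep}, for every $\alpha<\Lambda$ there is a simply terminating finite system $W$ such that $\mathit{dl}_W$ eventually dominates $H_\alpha$. The signature of $W$ is finite, and contains a constant and a symbol of arity at least two.

\section{Binary predicates}\label{sec:binary}

Compatibility says nothing about two atoms that have the same greatest argument. We therefore run a machine in the second argument of an atom whose first argument is a large constant $c$. The difficulty is that the variables of the machine also have instances above $c$, and on these instances the term ordering has to decrease.

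The function symbols of this section are a binary symbol $f$, unary symbols $a$ and $b$, and constants, among which $\e$ and $c$. We interpret them in $\mathbb{N}$ by
\[[f(x,y)]=\max([x],[y]+1),\qquad [a(x)]=[b(x)]=[x],\qquad [c]=2,\]
and give the other constants the value $0$. We fix a precedence, decidable in polynomial time, with $f$ above $a$ and $b$. Let $\succ_t$ be the resulting ordering. For a ground atom $A$, let $\max(A)$ be its greatest argument.

\begin{definition}(Sweeping machines.)
A \emph{sweeping machine} has finitely many \emph{states}, which are binary predicates, and rules of the forms
\begin{align*}
P(c,f(d(x),y))&\rew Q(c,f(x,u(y)))&&\text{(read)}\\
P(c,f(\e,y))&\rew Q(c,f(u(y),\e))&&\text{(turn)}
\end{align*}
where $d\in\{a,b\}$ and $u\in\{a,b\}^*$. Each state has at most one turn rule and at most one read rule for each $d$. There is one more rule, $\mathit{Yes}(c,x)\rew\mathit{Acc}(c,\e)$, and the states $\mathit{Yes}$ and $\mathit{Acc}$ occur in no other left-hand side.
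\end{definition}

\begin{lemma}\label{lem:max}
If $A\rew B$ is a ground step of a sweeping machine, then $\max(A)\succeq_t\max(B)$.
\end{lemma}
\begin{proof}
A read step keeps the value of the second argument, and decreases this argument by Lemma~\ref{lem:wpo}(b). Consider a turn step. If $[y]\ge1$, then
\[[f(\e,y)]=[y]+1>[y]=[f(u(y),\e)],\]
so the second argument decreases. If $[y]=0$, then $[f(u(y),\e)]=1<[c]$, so $\max(B)=c$. For the last rule we also have $\max(B)=c$. Since $c$ is an argument of $A$, the lemma follows.\qed
\end{proof}

We now need a machine that halts from every configuration. The idea of obtaining one by repeatedly restarting the computation goes back to Davis~\cite{Dav}.

\begin{lemma}\label{lem:sweep}
For every decidable language $\Lang$ there are a sweeping machine that terminates on all ground atoms, and a linear-time map $w\mapsto A_w$, such that $A_w\rew^*\mathit{Acc}(c,\e)$ iff $w\in\Lang$.
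\end{lemma}
\begin{proof}
Let $\M$ be a deterministic machine that decides $\Lang$, with one tape infinite to the right. Let $\gamma_w$ be its initial configuration on input $w$. A \emph{record of length $n$} is a triple $(w,i,\gamma)$, where $w$ is an input with $|w|<n$, $0\le i\le n$, and $\gamma$ is any configuration of $\M$ on $n$ cells. If $\gamma$ is halting, the record has no successor. Otherwise its successor is:
\begin{itemize}
\item the record $(w,i+1,\gamma')$ of length $n$, if $i<n$ and $\M$ moves from $\gamma$ to $\gamma'$ without leaving the $n$ cells;
\item the record $(w,0,\gamma_w)$ of length $n+1$ in the other cases. We call this a \emph{restart}.
\end{itemize}
Every sequence of successors is finite. Indeed, it stops or restarts within $n+1$ steps, and a restart at a length greater than the running time of $\M$ on $w$ leads to a halting configuration. The sequence that begins with $(w,0,\gamma_w)$ contains only configurations reachable from $\gamma_w$, so it ends in an accepting one iff $w\in\Lang$.

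Write a record as a word of length $n$ on three tracks, which hold $w$ padded with blanks, $1^i0^{n-i}$, and $\gamma$. Code each letter by a block of fixed length over $\{a,b\}$. The sweeping machine alternates two sweeps, which use disjoint sets of states.

The first sweep starts in a state $P_0$ and copies its input. Meanwhile its states run a finite automaton that checks whether the input codes a record, and finds which of the cases above applies. If the input is not a record, or is a rejecting one, there is no turn rule. If it is an accepting one, the turn leads to $\mathit{Yes}$. Otherwise the turn starts the second sweep, in a state that remembers the case.

The second sweep reads the record from right to left and writes its successor from right to left. Finitely many states suffice, because each letter of the successor is determined by the case and by the old letters at distance at most one, end markers included. The final letter is written by the turn rule. Every turn rule of the second sweep leads to $P_0$.

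Let $A_w=P_0(c,f(x_w,\e))$, where $x_w$ codes the record $(w,0,\gamma_w)$ of length $|w|+1$. It remains to prove termination from an arbitrary ground atom. Each sweep is finite. After at most two turns, an infinite derivation would reach an atom $P_0(c,f(x,\e))$. If $x$ is not the code of a record, the first sweep blocks. If it is, the machine follows a finite sequence of successors.\qed
\end{proof}

\begin{theorem}\label{th:binary}
There is a simplification ordering $\succ_t$, total and polynomial-time decidable on ground terms, with the following property. Every decidable language is encoded by a chain set with binary predicates, for some admissible atom ordering that is compatible with $\succ_t$, and is total and decidable on ground atoms.
\end{theorem}
\begin{proof}
Let $\R$ be the machine of Lemma~\ref{lem:sweep}. For a ground atom $A$, let $\ell(A)$ be the length of the unique maximal derivation from $A$. It is finite and computable. Compare ground atoms first by $\max(A)$, then by $\ell(A)$, and last by their index in a computable enumeration. This ordering is total, well-founded, decidable and compatible with $\succ_t$. Its lifting is admissible by Lemma~\ref{lem:adm}. A step does not increase $\max(A)$ by Lemma~\ref{lem:max}, and it decreases $\ell(A)$. Thus the rules of $\R$ are decreasing, and $S_\R$ encodes the language by Lemma~\ref{lem:chain}.\qed
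\end{proof}

Since $\M$ can be slowed down at will, no computable function of $|C|$ bounds the cardinality of $C{\downarrow_\R}$ for all these sets.

\section{Unary predicates}\label{sec:unary}

\subsection{Upper bound}

An atom ordering \emph{contains the embedding} if a ground atom decreases whenever a projection is applied inside one of its arguments. This holds if the predicates are unary and the ordering is compatible with a simplification ordering. It also holds, for all arities, if atoms are compared by a simplification ordering that treats predicates as function symbols.

\begin{proposition}\label{prop:upper}
Let $S$ be a finite set of clauses that is local for an admissible ordering containing the embedding. Its ground entailment problem is decidable in $\Lambda$-bounded time.
\end{proposition}
\begin{proof}
Let $S$ be $\R$-local, let $d\ge2$ bound the sizes of the right-hand sides of $\R$, and let $C$ be a query of size $n$. Consider a derivation $A_0\rew A_1\rew\cdots$ from an atom of $C$. We have $|A_i|\le nd^i\le d^{n+i}$. Replace all the constants that do not occur in $\R$ by one fixed constant. We obtain a derivation of the same length over a fixed finite signature.

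View its atoms as terms. Predicates occur only at the root, so if $A_i$ embeds in $A_j$ then $A_i\preceq_a A_j$. As the derivation is decreasing, it is a bad sequence. By Weiermann's result its length is at most $\ell(n)$, for a $\Lambda$-bounded function $\ell$. Therefore $C{\downarrow_\R}$ has at most $n(|\R|+1)^{\ell(n)}$ atoms, each of size at most $nd^{\ell(n)}$. We list the instances of $S$ over these atoms and test by a truth table whether they entail $C$. This takes time elementary in $n+\ell(n)$.\qed
\end{proof}

\subsection{Simulation at the root}

Let $W$ be a simply terminating finite system over a finite signature $F$ that has a constant and a symbol of arity at least two. We assume that $W$ contains the projections of $F$. We simulate $W$ by root steps, keeping the context of the current subterm on a stack as in Huet's zipper~\cite{Huet}.

It is not enough to walk down to a redex and back. A term may contain stacks in ill-formed positions, $W$ may duplicate them, and a projection may turn one of them into the current stack. Our simulation therefore traverses the whole term for each step of $W$.

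For each $f\in F$ of arity $n\ge1$ and each $i\le n$ we add a \emph{frame} symbol $f_i$ of arity $n$. In $f_i(y_1,\ldots,y_{i-1},\kappa,x_{i+1},\ldots,x_n)$, the $y_j$ are the arguments already visited, $\kappa$ is the rest of the stack, and the $x_j$ remain to be visited. We also add symbols $G,D_0,D_1,U_0,U_1$, and the symbols of Section~\ref{sec:clock} for a machine $\M$. None of these is in $F$. The symbols $D_\beta$ and $U_\beta$ have four arguments. We omit the last two, $z$ and $v$, when they are unchanged.

Let $u(x)$ be obtained from $x$ by applying, for each non-constant $f\in F$ in turn, the operation $t\mapsto f(t,\ldots,t)$. Let $t_0$ be a ground $F$-term that contains all the constants of $F$. By induction on $n$, every ground $F$-term of depth at most $n$ embeds in $u^n(t_0)$.

\begin{definition}(Root simulation.)
The system $T$ consists of the clocked rules of $\M$ and of the rules below. Here $\beta\in\{0,1\}$, $f\in F$ has arity $n\ge1$, $1\le i<n$, $a$ is a constant of $F$, and $l\rew r$ is in $W$.
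\begin{align}
D_\beta(f(x_1,\ldots,x_n),\kappa)&\rew D_\beta(x_1,f_1(\kappa,x_2,\ldots,x_n))\label{r:down}\\
D_\beta(a,\kappa)&\rew U_\beta(a,\kappa)\label{r:leaf}\\
U_\beta(y_i,f_i(\bar y,\kappa,x_{i+1},\bar x))&\rew D_\beta(x_{i+1},f_{i+1}(\bar y,y_i,\kappa,\bar x))\label{r:next}\\
U_\beta(y_n,f_n(y_1,\ldots,y_{n-1},\kappa))&\rew U_\beta(f(y_1,\ldots,y_n),\kappa)\label{r:up}\\
U_0(l,\kappa)&\rew U_1(r,\kappa)\label{r:step}\\
U_1(x,\e,z,v)&\rew D_0(x,\e,\s(z),v)\label{r:round}\\
G(\s(z),x,v)&\rew G(z,u(x),v)\label{r:gen}\\
G(\e,x,v)&\rew D_0(x,\e,\e,v)\label{r:start}\\
D_0(x,\e,z,v)&\rew M(z,q_0,\e,v)\label{r:run}
\end{align}
In \eqref{r:next}, $\bar y=y_1,\ldots,y_{i-1}$ and $\bar x=x_{i+2},\ldots,x_n$.
\end{definition}

\begin{lemma}\label{lem:sim}
If a ground $F$-term $t$ rewrites to $t'$ in $N$ steps of $W$, then $D_0(t,\e,z,v)$ rewrites to $D_0(t',\e,\s^N(z),v)$ by root steps of $T$.
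\end{lemma}
\begin{proof}
By induction on $t$, rules \eqref{r:down}--\eqref{r:up} lead from $D_\beta(t,\kappa)$ to $U_\beta(t,\kappa)$. Suppose $t\rew_W t'$. If we apply \eqref{r:step} when the traversal has just rebuilt the redex, we go from $D_0(t,\kappa)$ to $U_1(t',\kappa)$. Rule \eqref{r:round} then counts the step and starts the next traversal.\qed
\end{proof}

\begin{proposition}\label{prop:simple}
The system $T$ together with the projections of all function symbols terminates on ground terms, even in the presence of further constants.
\end{proposition}
\begin{proof}
In this proof a step uses a rule of $T$ or a projection, at any position. We call $G,D_\beta,U_\beta,M$ the \emph{control} symbols, and all the others \emph{passive}. Only projections apply at a passive root. Hence a term with a passive root and terminating arguments is terminating.

For a terminating $t$, let $h(t)$ be the greatest length of a derivation from $t$. It is finite by K\"onig's lemma. For a passive symbol $g$ of arity $n\ge1$,
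\begin{equation}\label{eq:h}
h(g(t_1,\ldots,t_n))=1+h(t_1)+\cdots+h(t_n).
\end{equation}
Indeed, a derivation makes at most $h(t_j)$ steps in the descendants of $t_j$ and at most one projection of this occurrence of $g$. The bound is met by projecting last.

Assume that there is an infinite derivation, and choose one whose first term has minimal size, as in the dependency pair method~\cite{AG}.

\paragraph{\textbf{Claim 1.}}
From some point on, every term of the derivation has the form $D_\beta(t,\kappa,z,v)$ or $U_\beta(t,\kappa,z,v)$ with terminating arguments. There are then infinitely many root steps, all by rules \eqref{r:down}--\eqref{r:round}.

\smallskip\noindent\emph{Proof of the claim.}
The first term has terminating arguments, so its root is a control symbol. In the rules of $T$ all the symbols below the root are passive. Thus the arguments remain terminating after each step. It follows that the derivation makes no projection at the root, never reaches $\acc$, and has infinitely many root steps. By \eqref{eq:h}, rule \eqref{r:gen} and the moves of $\M$ decrease $h$ on the first argument, and inner steps do not increase it. So the root cannot remain $G$ forever, and it never becomes $M$.

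\paragraph{\textbf{Claim 2.}}
Rule \eqref{r:round} is applied at the root infinitely often.

\smallskip\noindent\emph{Proof of the claim.}
Between two root steps by \eqref{r:step} there is one by \eqref{r:round}. So if the claim fails, eventually only \eqref{r:down}--\eqref{r:up} are used at the root. By \eqref{eq:h} these rules preserve $h(t)+h(\kappa)$, whereas an inner step in $t$ or $\kappa$ decreases it. Hence such inner steps eventually cease. Put $\tau(\kappa)=0$ if the root of $\kappa$ is not a frame symbol, and
\[\tau(f_i(y_1,\ldots,y_{i-1},\kappa,x_{i+1},\ldots,x_n))=\tau(\kappa)+1+2\sum_{j>i}|x_j|.\]
Measure $D_\beta(t,\kappa)$ by $2|t|+\tau(\kappa)$ and $U_\beta(t,\kappa)$ by $1+\tau(\kappa)$. Each of the rules \eqref{r:down}--\eqref{r:up} decreases this measure by one, which contradicts Claim~1.

\paragraph{\textbf{Claim 3.}}
The derivation contains a term $D_0(t,\e,z,v)$ in which $t$ is an $F$-term.

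\smallskip\noindent\emph{Proof of the claim.}
Define a weight $\rho$ on ground terms by
\[\rho(g(t_1,\ldots,t_n))=\begin{cases}
\max(0,\rho(t_1),\ldots,\rho(t_n))&\text{if }g\in F,\\
\max(1,\rho(t_1)+\epsilon_1,\ldots,\rho(t_n)+\epsilon_n)&\text{otherwise.}
\end{cases}\]
Here $\epsilon_j=1$ for the visited arguments, namely when $g=U_\beta$ and $j=1$, or $g=f_i$ and $j<i$. In all other cases $\epsilon_j=0$. We have $\rho(t)=0$ iff $t$ is an $F$-term.

In each rule of $T$, a variable that occurs in a visited argument on the right also does so on the left, and visited arguments are never nested. The only other terms placed in visited arguments are built from symbols of $F$, which contribute at most $1$ to the weight. So no rule increases $\rho$, and neither does a projection. As $\rho$ is non-decreasing in each argument, no step increases it.

For a term as in Claim~1, let $\mu$ be its weight after $z$ and $v$ have been replaced by $\e$. For the same reasons no step increases $\mu$. A root step by \eqref{r:round} on a first argument $t$ takes $\mu$ from $\rho(t)+1$ to $\max(1,\rho(t))$. This is a strict decrease unless $\rho(t)=0$. The claim now follows from Claim~2.

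\medskip
To finish, call \emph{stacks} the constant $\e$, the ground $F$-terms, and the terms $f_i(\bar y,\kappa,\bar x)$ in which $\kappa$ is a stack and $\bar y,\bar x$ are ground $F$-terms. Put $\kappa\langle t\rangle=t$ if the root of $\kappa$ is not a frame symbol, and
\[f_i(\bar y,\kappa,\bar x)\langle t\rangle=\kappa\langle f(\bar y,t,\bar x)\rangle.\]
From the term given by Claim~3 onwards, the first argument $t$ is an $F$-term and the second argument $\kappa$ is a stack. Indeed, these contain no control symbol, so the inner steps in them are projections, and both projections and rules \eqref{r:down}--\eqref{r:round} preserve this form. The steps act on the $F$-term $\kappa\langle t\rangle$ as follows.
\begin{itemize}
\item Rules \eqref{r:down}--\eqref{r:up} and \eqref{r:round} leave it unchanged. So do the steps in $z$, in $v$, or in an $F$-term at the bottom of the stack.
\item A projection inside $t$, inside a side argument of a frame, or of a frame onto its stack argument, is a projection on $\kappa\langle t\rangle$.
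\item A projection of a frame onto a side argument replaces $\kappa\langle t\rangle$ by one of its subterms.
\item Rule \eqref{r:step} makes a step of $W$ on $\kappa\langle t\rangle$.
\end{itemize}
Between two root steps by \eqref{r:round} there is one by \eqref{r:step}, so by Claim~2 the last case occurs infinitely often. Since $W$ contains the projections of $F$, we obtain an infinite derivation of $W$, a contradiction.\qed
\end{proof}

A term ordering $\succ_t$ \emph{induces} an ordering on the atoms of a single unary predicate $P$, by $P(s)\succ_a P(t)$ iff $s\succ_t t$. If $\succ_t$ is a simplification ordering, the induced ordering is compatible with it and contains the embedding. It is admissible by Lemma~\ref{lem:adm}.

\begin{theorem}\label{th:unary}
The following conditions on a language $\Lang$ are equivalent.
\begin{enumerate}
\item $\Lang$ is decidable in $\Lambda$-bounded time.
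\item $\Lang$ is encoded by a chain set with one unary predicate, for the atom ordering induced by a simplification ordering, which may be partial.
\item $\Lang$ is encoded by a finite set that is local for an admissible atom ordering containing the embedding.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:chain} shows that 2 implies 3, and Proposition~\ref{prop:upper} that 3 implies 1. Assume 1, and let $\M$ be a one-tape machine that decides $\Lang$ in $\Lambda$-bounded time. By Lepper's result there is a simply terminating $W$ such that $\M$ halts within $\mathit{dl}_W(|w|)$ steps on all long inputs $w$. Add the projections to $W$ and form $T$.

Put $s\succ_t t$ if the ground term $s$ rewrites to $t$ in one or more steps of $T$ and projections. By Proposition~\ref{prop:simple} this lifts to a simplification ordering. Let $\R$ consist of the rules $P(l)\rew P(r)$ for $l\rew r$ in $T$. They are decreasing. With $n=|w|$, let
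\[C_w\;=\;P(G(\s^n(\e),t_0,w))\to P(\acc).\]
Rules \eqref{r:gen} and \eqref{r:start} lead to $D_0(u^n(t_0),\e,\e,w)$. Every ground $F$-term of depth at most $n$ embeds in $u^n(t_0)$, so this term has a $W$-derivation of some length $N\ge\mathit{dl}_W(n)$. By Lemma~\ref{lem:sim} and rule \eqref{r:run} we reach $M(\s^N(\e),q_0,\e,w)$, and then $\acc$ if $w$ is a long word of $\Lang$. Conversely, any root derivation that reaches $\acc$ ends with an accepting run of $\M$ on $w$. We conclude by Lemma~\ref{lem:chain}.\qed
\end{proof}

\subsection{Total orderings}

The ordering just constructed need not be total on ground terms. If we require totality we can still simulate the Hardy functions below $\varepsilon_0$, by replacing the stack with a fixed number of arguments.

\begin{theorem}\label{th:total}
Every language decidable in $\varepsilon_0$-bounded time is encoded by a chain set with one unary predicate, for the atom ordering induced by a simplification ordering that is total on ground terms.
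\end{theorem}
\begin{proof}
Let the one-tape machine $\M$ decide the language in time $H_\alpha(|w|)$ on long inputs. Choose $k$ with $\alpha<\omega_{k-1}$, where $\omega_0=1$ and $\omega_{i+1}=\omega^{\omega_i}$. We write the ordinal $0$ as $\e$, and the Cantor normal form $\gamma+\omega^\beta$ as $g(\beta,\gamma)$. Take new symbols $D_1,\ldots,D_k$ and $E_1,\ldots,E_k$. Take the clocked rules of $\M$ and all the following rules whose indices are at most $k$, where $\bar x=x_1,\ldots,x_{j-1}$:
\begin{align}
D_j(\bar x,g(y,x),z,v)&\rew D_{j+1}(\bar x,x,y,z,v)\label{h:down}\\
D_2(x,\e,z,v)&\rew D_1(x,\s(z),v)\label{h:succ}\\
D_{j+2}(\bar x,x,y,\e,z,v)&\rew E_j(z,\bar x,x,y,z,v)\label{h:lim}\\
E_j(\s(m),\bar x,x,y,z,v)&\rew E_j(m,\bar x,g(y,x),y,z,v)\label{h:copy}\\
E_j(\e,\bar x,x,y,z,v)&\rew D_j(\bar x,x,z,v)\label{h:exit}\\
D_1(\e,z,v)&\rew M(z,q_0,\e,v)\label{h:run}
\end{align}
Let $\oplus$ be the natural sum. Put $\langle x_1\rangle=x_1$ and $\langle x_1,\ldots,x_j\rangle=x_1\oplus\omega^{\langle x_2,\ldots,x_j\rangle}$. This expression is strictly increasing in each argument.

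A term $D_j(x_1,\ldots,x_j,\s^n(\e),w)$ stands for the pair $(\gamma,n)$, where $\gamma=\langle x_1,\ldots,x_j\rangle$ and the $x_i$ arise by unfolding the last exponents of $\gamma$. Rule \eqref{h:down} continues this unfolding until it meets the exponent $0$. For $0<\gamma<\omega_{k-1}$ this happens at an index $j\le k$. If $j=2$ then $\gamma$ is a successor, and \eqref{h:succ} leads to $(\gamma-1,n+1)$. If $j>2$ then $\gamma$ is a limit, and \eqref{h:lim}--\eqref{h:exit} replace the innermost expression $x+\omega^{y+1}$ by $x+\omega^y\cdot n$, which leads to $(\gamma[n],n)$. Hence $D_1(\alpha,\s^n(\e),w)$ reaches $M(\s^N(\e),q_0,\e,w)$ with $N=H_\alpha(n)$. For long $w$ and $n=|w|$, it reaches $\acc$ by root steps iff $\M$ accepts $w$.

It remains to orient the rules. Interpret the symbols in $\varepsilon_0$ by
\begin{align*}
[g(y,x)]&=\omega^y\oplus x,\\
[D_j(\bar x,x,z,v)]&=\langle\bar x,x\rangle\oplus\max(z,v),\\
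[E_j(m,\bar x,x,y,z,v)]&=\langle\bar x,x+\omega^{y+1}\rangle\oplus\max(m,z,v),
\end{align*}
where $+$ is the ordinary sum and variables stand for their values. Interpret every other symbol by the maximum of its arguments, and the constants by $0$. Take a precedence that decreases along $D_1,\ldots,D_k,E_1,\ldots,E_k,M$ and has all other symbols below $M$.

Rules \eqref{h:succ} and \eqref{h:exit} decrease the value. The other rules do not increase it: for \eqref{h:lim} we use $x\oplus\omega^{y+1}\ge x+\omega^{y+1}$, and for \eqref{h:copy} we use $(\omega^y\oplus x)+\omega^{y+1}=x+\omega^{y+1}$. Their ground instances all satisfy the condition of Lemma~\ref{lem:wpo}(b). So every rule $l\rew r$ is decreasing, and the clauses $P(l)\to P(r)$ form the required chain set.\qed
\end{proof}

\section{Adding axioms to a saturated set}\label{sec:axioms}

Fix a finite system $V$ for which reachability between ground terms by root steps is undecidable. The rules of Section~\ref{sec:clock} for a universal machine, with the clock erased, form such a system.

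\begin{theorem}\label{th:axioms}
Let $\Ax$ be a finite set of clauses.
\begin{enumerate}
\item If $\Ax$ is equivalent to a finite set of ground clauses, then $S\cup\Ax$ has a decidable ground entailment problem whenever $S$ has one.
\item Otherwise there is a finite set $S$, over an extended signature, that admits no a priori ordered inference for some LPO, and such that $S\cup\Ax$ has an undecidable ground entailment problem.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Ax$ is ground then $S\cup\Ax\models C$ iff $S\models\Ax\to C$, and the latter formula is equivalent to a finite conjunction of ground clauses. This proves 1.

In case 2, by compactness some clause of $\Ax$ does not follow from the ground consequences of $\Ax$. Let $L_1\vee\cdots\vee L_m$ be a minimal subclause of it that is entailed by $\Ax$. This subclause is neither ground nor a tautology. Thus its atoms are pairwise distinct, and we may assume that $L_1$ is not ground. Let $x_1,\ldots,x_p$ be its variables. By minimality there is a model $\mathfrak{A}$ of $\Ax$ with elements $d_1,\ldots,d_p$ that falsify $L_2,\ldots,L_m$.

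Assume that $V$ and $\Ax$ share no symbol. Take new unary symbols $g_1,\ldots,g_p$, a new binary symbol $\pi$ and a new unary predicate $Q$. Write $L_i[t]$ for the result of replacing each $x_j$ by $g_j(t)$ in $L_i$. Let $S$ consist of the clauses
\[\neg L_i[y]\quad(2\le i\le m),\qquad \neg L_1[\pi(l,r)]\vee\neg Q(l)\vee Q(r)\quad(l\rew r\text{ in }V).\]
Compare atoms by an LPO in which $Q$ is the least symbol. The atom of $L_1[\pi(l,r)]$ contains $l$ and $r$, so it is the only maximal atom of its clause. For $i\neq j$ the atoms of $L_i[y]$ and $L_j[y']$ are not unifiable: at an outermost position where the atoms of $L_i$ and $L_j$ differ, they now carry distinct non-variable symbols. So no ordered resolution is possible. No factoring is possible either, since no clause has two literals with the same sign and the same predicate.

Let $t,t'$ be ground terms over the symbols of $V$. We claim that $S\cup\Ax\models Q(t)\to Q(t')$ iff $t'$ is reachable from $t$ by root steps of $V$. The set $\Ax$ and the unit clauses entail $L_1[y]$. Hence $S\cup\Ax$ entails $Q(l)\to Q(r)$ for each rule of $V$, which gives one direction.

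Conversely, suppose that $t'$ is not reachable. Consider the pairs $(d,t'')$ where $d\in\mathfrak{A}$ and $t''$ is a ground term over the symbols of $V$. Let the symbols of $\Ax$ act on first components as in $\mathfrak{A}$, and let those of $V$ act freely on second components. Let $g_j$ always return the first component $d_j$, and choose all remaining values arbitrarily. Let $Q(d,t'')$ hold iff $t''$ is reachable from $t$. As there is no equality, this structure satisfies $\Ax$. It also satisfies the unit clauses and all the implications $Q(l)\to Q(r)$, and it falsifies $Q(t)\to Q(t')$.\qed
\end{proof}

Neither reflexivity nor transitivity is equivalent to a set of ground clauses, because a model of ground clauses can be extended by new elements that violate the axiom. So the extension proposed in the conclusion of~\cite{CK} is impossible without a further hypothesis on the saturated theory.

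\paragraph{Remark.}
The proof of locality in~\cite{CK} assumes that the premises have been factored. The factors must be kept, for antecedents as well as succedents. To see this, take the unit clause $I(x,y)$ and, for each rule $l\rew r$ of $V$, the clause
\[I(\pi(l,r),x),\;I(\pi(l,r),y),\;Q(l)\to Q(r),\]
where $x$ and $y$ are new variables. Under an LPO as above, every ordered resolvent is an instance of one of its premises, and is thus redundant in the sense of~\cite{CK}. Yet the set expresses reachability in $V$. This is why Proposition~\ref{prop:upper} takes locality itself as its hypothesis.

\section{Comparison with existing works}\label{sec:comp}

Section~7 of~\cite{CK} lists four hypotheses under which Basin and Ganzinger work: a well-founded term ordering total on ground terms, compatibility, stability, and finiteness of the set of predecessors of each term. The orderings of Theorem~\ref{th:binary} satisfy the first three, and the term ordering is in addition a fixed simplification ordering. So once finiteness is dropped, no complexity bound follows from the remaining hypotheses. Bauer and Otto~\cite{BO} proved in a similar spirit that finite complete string rewriting systems can have arbitrarily hard word problems. Their systems are not subject to a prescribed ordering.

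Suppose that the atom ordering is itself a multiset or lexicographic path ordering. The derivations of the atom rewriting system then have primitive recursive or multiply recursive length respectively, by results of Hofbauer~\cite{Hof} and Weiermann~\cite{Wei95}. Theorems~\ref{th:binary}--\ref{th:total} give no lower bound for these particular orderings.

Touzet~\cite{Tou} encoded Hydra battles below $\varepsilon_0$ by totally terminating systems, and Lepper~\cite{Lep} extended this to all ordinals below $\Lambda$. The proof of Theorem~\ref{th:total} borrows their idea of simulating the Hardy functions under a weakly monotone ordinal interpretation. Their systems rewrite below the root, so they cannot serve as atom rewriting systems. Lemma~\ref{lem:sim} and Proposition~\ref{prop:simple} show that Lepper's lower bound for simple termination survives the restriction to root steps. Proposition~\ref{prop:upper} is a direct application of~\cite{Wei94}.

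Transitivity is known to destroy the decidability of other fragments, for instance the guarded fragment~\cite{Gra}. Basin and Ganzinger~\cite{BG} showed that saturation alone does not ensure decidability when maximal atoms may miss variables. In the sets of Theorem~\ref{th:axioms} the maximal atoms contain all the variables of their clauses, and the theorem applies to every finite set of axioms.

\section{Conclusion}

For atom orderings compatible with a simplification ordering, the decidability theorem of Chevalier and Kourjieh cannot be improved to any complexity bound when predicates may be binary. When predicates are unary it can be improved to a bound below the small Veblen ordinal, and no further. It cannot be extended, for all saturated sets, by any fixed finite set of axioms that is not equivalent to ground clauses.

One case remains open. For unary predicates and simplification orderings that are total on ground terms, we have placed the complexity between $\varepsilon_0$ and $\Lambda$. Our simulation stores contexts as terms, and contexts cannot in general be ordered linearly by their effect on a subterm. We suspect for this reason that $\varepsilon_0$ is the exact bound, but we have no proof.

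\end{document}
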